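# Exact Tightness Guarantees for Credal Circuit Relaxations via Feedback Vertex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A robustness certificate is useful only if it is close to the quantity it certifies. Wijk, Wang and Kwiatkowska bound the maximum marginal probability ($\mathrm{MAR}_{\max}$) of an event in a credal Bayesian network by relaxing a circuit compiled along a topological ordering, and they search over orderings to tighten the bound. We ask how much the choice of ordering can guarantee. For every DAG, set of event variables and level of imprecision at each variable, we determine the worst-case ratio between the bound and $\mathrm{MAR}_{\max}$ exactly. For the best ordering, it is the minimum weight of a feedback vertex set in a digraph read off the DAG. The ratio stays the same if the ordering is chosen after seeing the parameters, and even if the constraints of all orderings are imposed together. This also gives, for every DAG, the exact worst-case ratio between upper probabilities under epistemic irrelevance and under strong independence. After standard pruning, an optimal ordering can be found in cubic time. Its width exceeds that of any given ordering by at most the maximum in-degree plus one.

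## 1 Introduction

Credal Bayesian networks describe an environment whose structure is known but whose parameters are only confined to sets. Showing that a decision function is safe in such an environment means bounding the largest probability of a failure event. Since this maximum is hard to compute, one solves a relaxation instead. If the relaxed value is small, the decision function is certified. If it is large, the user needs to know whether the decision function or the relaxation is at fault.

The method CUB of Wijk et al. [2022] compiles the network into a circuit along a topological ordering, and then lets different copies of a parameter vary independently. Its authors identify the output with the exact answer for a larger network, in which each variable depends on all its predecessors. They observe that the ordering matters, and their variant $\mathrm{CUB}_{max}$ searches over orderings. Their characterization does not say how large the error can be or which ordering to use.

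In this paper we ask what can be guaranteed by choosing the ordering well, and whether several orderings together guarantee more than one. Our contributions are: (i) the exact worst-case ratio of CUB for every DAG and ordering, with a lower bound on $\mathrm{MAR}_{\max}$ that has the same guarantee and costs one more pass over the circuit; (ii) a minimax theorem, stating that one ordering chosen from the graph and the levels of imprecision has the same worst-case ratio as all orderings enforced jointly; (iii) a cubic-time algorithm that finds such an ordering for the pruned network while controlling circuit size; and (iv) the worst-case absolute error, up to a constant factor, for events on a single variable.

The longer proofs are given in the Appendix.

### 1.1 Related Work

CUB extends the bound of Wang et al. [2021] for causal interventions, and relies on inference in credal sum-product networks [Mauá et al., 2017]. Parameter lifting for Markov models [Quatmann et al., 2016] unties parameters in a similar way. The evidence that CUB is nearly tight is experimental, and we know of no earlier approximation ratio for it.

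In influence diagrams, adding information arcs is a standard way to obtain upper bounds. Solubility [Lauritzen and Nilsson, 2001] and acyclicity of the relevance graph [Koller and Milch, 2003] describe when local optimization is exact. Parmentier et al. [2019] show that solubility also characterizes exactness of a linear relaxation. Our Lemma 3 is a credal version of the backward induction used in this literature. Those results identify when nothing is lost, whereas we determine how much is lost on every graph.

Enforcing all orderings turns out to give the epistemic extension of the network [Cozman, 2000; De Bock, 2017], for which inference is NP-hard already on polytrees [Mauá et al., 2013]. Mauá et al. prove that epistemic and strong inferences agree for prediction in hidden Markov models, and for marginals when roots are vacuous and all other variables are precise. They note that the general picture is unclear. We settle the graphical version of this question, quantitatively, for upper probabilities of instantiations.

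Our constructions borrow several ideas. Bias that adapts to earlier variables goes back to Santha and Vazirani [1986]. We use tensorization of maximal correlation [Witsenhausen, 1975], positivity of ferromagnetic correlations [Griffiths, 1967], parity correlations in the style of Popescu and Rohrlich [1994], and densities of the kind used in the exponential mechanism [McSherry and Talwar, 2007]. The forms we need are proved below.

## 2 Background

Let $G$ be a DAG on a set $\mathbf V$ of $n$ variables with finite domains. We write $\mathrm{pa}(i)$ for the parents of $i$, and $\mathrm{fa}(i)=\mathrm{pa}(i)\cup\{i\}$ for its family. The set $\mathrm{nd}(i)$ consists of all variables except $i$ and its descendants. We write $s\preceq j$ if $s=j$ or $s$ is an ancestor of $j$. All orderings are topological.

A credal Bayesian network (CrBN) assigns a nonempty closed convex set $\mathcal C_{i|u}$ of distributions to each variable $i$ and instantiation $u$ of its parents. A variable is *precise* if all its sets are singletons. Choosing one distribution from each set gives a Bayesian network $p_\Theta$. For an event $e$ instantiating the *event variables* $\mathbf E\subseteq\mathbf V$, let
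$$\mathrm{MAR}_{\max}=\max_\Theta p_\Theta(e).$$
This is the upper probability of $e$ under strong independence.

Given an ordering $\sigma$, number the variables accordingly. Let $\mathcal P_\sigma$ be the set of joint distributions $p$ with $p(X_i\mid x_{<i})\in\mathcal C_{i|x_{\mathrm{pa}(i)}}$ whenever $p(x_{<i})>0$. Wijk et al. [2022, Section 4.4] prove that CUB, run with $\sigma$, returns
$$U_\sigma=\max_{p\in\mathcal P_\sigma}p(e).$$
Equivalently, $U_\sigma=f_0$, where $f_n$ is the indicator of $e$ and
$$f_{i-1}(x_{<i})=\max_{\theta\in\mathcal C_{i|x_{\mathrm{pa}(i)}}}\sum_v\theta_v\,f_i(x_{<i},v).\tag{1}$$

## 3 The Choice of Ordering

As a running example we take the treatment scenario of Wijk et al. A strain $S$ is the parent of a binary test result $R$ and a binary symptom $V$. Treatment is given ($T=1$) exactly when $R=V$, and the event is $T=0\wedge S=s_3$. The strain $s_3$ has probability at most $0.1$. Given $s_3$, the test is a fair coin and the symptom has probability in $[0.4,0.8]$.

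Here $\mathrm{MAR}_{\max}=0.05$. The ordering $(S,R,V,T)$ used in their paper gives $0.07$, while $(S,V,R,T)$ gives $0.05$. We will see that the graph and the width of the interval predict both outcomes.

### 3.1 Combining Orderings

Instead of selecting one ordering, we can impose the constraints of all of them. Define
$$\mathcal P_\cap=\bigcap_\sigma\mathcal P_\sigma,\qquad U_\cap=\max_{p\in\mathcal P_\cap}p(e).$$
Then
$$\mathrm{MAR}_{\max}\le U_\cap\le\min_\sigma U_\sigma.\tag{2}$$

**Lemma 1.** *A distribution $p$ lies in $\mathcal P_\cap$ if and only if $p(X_i\mid x_{\mathrm{nd}(i)})\in\mathcal C_{i|x_{\mathrm{pa}(i)}}$ for all $i$, whenever $p(x_{\mathrm{nd}(i)})>0$.*

*Proof.* Some ordering places exactly $\mathrm{nd}(i)$ before $i$, which gives necessity. In every ordering, the predecessors of $i$ contain $\mathrm{pa}(i)$ and are contained in $\mathrm{nd}(i)$. Sufficiency follows by averaging and convexity. ∎

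Thus $U_\cap$ is the upper probability of $e$ under epistemic irrelevance. Both inequalities in (2) can be strict. Take two binary roots with intervals $[0.4,0.5]$ and a child that reports whether they differ. For the event that they differ, the three values are $1/2$, $6/11$ and $11/20$. The first two follow from Mauá et al. [2013, Example 2].

### 3.2 Problem Definition

**Definition 1.** Variable $i$ has *radius* at most $r_i\ge1$ if each $\mathcal C_{i|u}$ contains a *centre* $\bar\theta$ such that $\theta_v\le r_i\bar\theta_v$ for all $\theta\in\mathcal C_{i|u}$ and all $v$. For a set $A$ of variables, $r(A)=\prod_{i\in A}r_i$.

A precise variable has radius $1$, and an arbitrary intervention on $q$ states has radius $q$. A binary interval $[a,b]$ has radius $1+b-a$, with centre $b/(1+b-a)$.

**Definition 2.** Fix $G$, $\mathbf E$ and $r$. For an upper bound $U$, let $\mathrm{gap}(U)$ be the supremum of $U/\mathrm{MAR}_{\max}$ over all CrBNs on $G$ with finite domains and radii at most $r$, and all instantiations of $\mathbf E$ with $\mathrm{MAR}_{\max}>0$.

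Our problem is to determine $\mathrm{gap}(U_\sigma)$, $\mathrm{gap}(\min_\sigma U_\sigma)$ and $\mathrm{gap}(U_\cap)$.

## 4 Tightness via Feedback Vertex Sets

In this section we identify the variables that can exploit an ordering, and show that each costs exactly its radius. We then minimize the total cost.

### 4.1 Exposed Variables

A variable outside $\mathbf E$ is *free* if it has a descendant in $\mathbf E$, and *barren* otherwise. Let $M$ be the undirected graph on the free variables that joins two of them when they lie in the family of a common non-barren variable.

**Definition 3.** The *region* $K_i$ of a free variable $i$ is its connected component in $M-\mathrm{pa}(i)$. A *source* of $K_i$ is a member with no parent in $K_i$. The variable $i$ is a source, and the other sources are its *rivals*. An ordering $\sigma$ *exposes* $i$ if some rival of $i$ precedes $i$. We write $\mathrm{Ex}(\sigma)$ for the set of exposed variables.

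The first member of a region is always a source. So $i$ is unexposed exactly when it comes first in $K_i$.

**Definition 4.** The *precedence digraph* $D$ on the free variables has an arc $i\to j$ whenever $s\preceq j$ for some rival $s$ of $i$. Loops count as cycles. A *feedback vertex set* is a set meeting every directed cycle, and
$$r^*=\min\{r(A): A\text{ is a feedback vertex set of }D\}.$$

**Lemma 2.** *Every $\mathrm{Ex}(\sigma)$ is a feedback vertex set, and every feedback vertex set contains some $\mathrm{Ex}(\sigma)$. Hence $r^*=\min_\sigma r(\mathrm{Ex}(\sigma))$.*

*Proof.* If $i$ is unexposed and $i\to j$, then $i$ strictly precedes $j$. So no cycle consists of unexposed variables.

Conversely, let $A$ be a feedback vertex set. Add to $G$ an arc from each free $i\notin A$ to each of its rivals. A cycle in the result must use added arcs, and their successive tails would form a closed walk in $D$ avoiding $A$. The result is therefore acyclic, and its orderings expose only members of $A$. ∎

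In the treatment example, $R$ and $V$ are the only free variables, and each is the rival of the other. Whichever comes second is exposed.

### 4.2 Bounding the Ratio

**Lemma 3.** *If all variables in $\mathrm{Ex}(\sigma)$ are precise, then $U_\sigma=\mathrm{MAR}_{\max}$.*

*Proof.* We show by backward induction that (1) has a maximizer depending only on $x_{\mathrm{pa}(i)}$. If this holds for all later variables, then
$$f_i(x_{\le i})=\sum_{x_{>i}}f_n(x)\prod_{j>i}\theta_{x_j|x_{\mathrm{pa}(j)}}.$$
Children of barren variables are barren, so the later barren variables sum out to $1$.

If $i$ is barren, then $f_i$ does not depend on $x_i$. If $i\in\mathbf E$, it is optimal to maximize the probability of its value in $e$. If $i$ is exposed, there is no choice.

Otherwise $i$ is first in $K_i$. After substituting $e$, each remaining parameter depends on a clique of $M$. Such a clique either avoids $K_i$, or meets it and lies in $K_i\cup\mathrm{pa}(i)$. All of $K_i\setminus\{i\}$ is summed over, and none of $\mathrm{pa}(i)$ is. The sum therefore factors as
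$$f_i=g(x_i,x_{\mathrm{pa}(i)})\,h(x_{<i}),\qquad g,h\ge0.$$
A distribution maximizing the expectation of $g$ is optimal in (1). ∎

Replace the credal sets of the exposed variables by their centres, and let $L_\sigma$ be the output of CUB on this *frozen* network. Computing it takes a second pass over the same circuit.

**Theorem 1.** *For every CrBN with radii at most $r$ and every ordering $\sigma$,*
$$L_\sigma\le\mathrm{MAR}_{\max}\le U_\sigma\le r(\mathrm{Ex}(\sigma))\,L_\sigma.$$

*Proof.* By Lemma 3, $L_\sigma$ is attained by a Bayesian network in the original family. This gives the first inequality, and the second is (2).

Write an optimal $p\in\mathcal P_\sigma$ as a product of conditionals, using centres on histories of probability zero. Obtain $q$ by replacing the conditionals of exposed variables by centres. Then $p\le r(\mathrm{Ex}(\sigma))\,q$ pointwise. Since $q$ is feasible for the relaxation of the frozen network, $q(e)\le L_\sigma$. ∎

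In the example, exposing $V$ allows a ratio of $1+0.8-0.4=1.4$, which is exactly $0.07/0.05$. Exposing the precise variable $R$ costs nothing.

### 4.3 Exactness of the Ratio

One might expect Theorem 1 to be pessimistic, since it charges every exposed variable in full. One might also expect a network that is bad for one ordering to be good for another. Our main result shows that, in the worst case, neither happens on any DAG.

**Theorem 2.** *For all $G$, $\mathbf E$ and $r$, every ordering satisfies $\mathrm{gap}(U_\sigma)=r(\mathrm{Ex}(\sigma))$, and*
$$\mathrm{gap}(U_\cap)=\mathrm{gap}\big(\min_\sigma U_\sigma\big)=\min_\sigma\mathrm{gap}(U_\sigma)=r^*.$$
*A single sequence of networks with interval credal sets approaches all these suprema.*

The construction (Appendix A.1) makes the event favour a very weak correlation between the sources of each region, and repeats this many times independently. A variable that sees only its parents can gain almost nothing, however many repetitions there are. A variable that also sees a rival can detect the correlation almost surely, and so gains its whole radius.

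To satisfy all orderings at once, we attach a statistical test to each cycle of $D$. We then weight each outcome by the cost of the cheapest set meeting all cycles whose tests pass. Changing one variable changes this cost by a factor of at most its radius, which is what epistemic irrelevance permits.

**Corollary 1.** *Fix $G$, $\mathbf E$ and a set $I$ of variables. Consider all CrBNs on $G$ that are precise outside $I$, and all instantiations of $\mathbf E$. The following are equivalent:*

1. *Some fixed ordering always makes CUB exact.*
2. *The epistemic and strong upper probabilities always agree.*
3. *$D$ has no cycle inside $I$.*

*Proof.* Statement 1 implies statement 2 by (2). Statement 2 implies statement 3 by Theorem 2, with radius $2$ on $I$ and $1$ elsewhere. Statement 3 implies statement 1 by Lemmas 2 and 3. ∎

### 4.4 Finding an Optimal Ordering

On an arbitrary DAG, computing $r^*$ is NP-hard. Given a digraph $H$, create for each vertex $i$ a precise root $A_i$, a variable $W_i$ of radius $2$, and an event variable with parents $A_i,W_i$. For each arc $ij$, add an event variable $B_{ij}$ with $A_i\to B_{ij}\to W_j$. The only rival of $W_i$ is $A_i$, so $D$ restricted to the $W_i$ is $H$. Thus $\log_2r^*$ is the minimum size of a feedback vertex set of $H$, which is NP-hard to compute [Karp, 1972].

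This hardness comes entirely from arcs that leave event variables, and these can be removed. To *prune* a network [Darwiche, 2009], delete the barren variables and the arcs leaving $\mathbf E$, keeping the credal sets whose parent values agree with $e$. Pruning preserves $\mathrm{MAR}_{\max}$, the regions and the rivals. By (1), it also preserves each $U_\sigma$. Since it can only admit more orderings, it cannot increase $r^*$.

An ordering must also give a small circuit. The *context* $\mathrm{ctx}_\sigma(v)$ of a free variable $v$ is the set of its predecessors that are joined to it by a path in $M$ whose inner vertices all follow $v$. Variable elimination in reverse order creates one sum node for $v$ per instantiation of its context. The *width* of $\sigma$ is the largest size of a context.

Call a free variable *eligible* if it has no loop in $D$, or equivalently if its region contains none of its proper ancestors. Given values $\mathrm{val}(j)$, let $\mathrm{best}(C)$ be the maximum of $\sum_j\mathrm{val}(j)$ over sets of eligible variables whose regions are pairwise disjoint subsets of $C$.

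**Algorithm 1: Optimal ordering**

*Input:* a pruned DAG, weights $\ln r_i$, and any ordering $\pi$.

1. For each eligible $i$, in order of increasing $|K_i|$, set $\mathrm{val}(i)=\ln r_i+\mathrm{best}(K_i\setminus\{i\})$.
2. Compute $\mathrm{best}$ of the set of all free variables. Trace back through the recursion to obtain the set $J$ of all selected variables.
3. Call LIST on the set of all free variables, then output the event variables.

*Procedure* LIST$(C)$: First output, in the order $\pi$, the members of $C$ that lie in no region $K_j\subseteq C$ with $j\in J$. Then, for each maximal such region $K_j$, output $j$ and call LIST$(K_j\setminus\{j\})$.

**Theorem 3.** *On a pruned DAG with maximum in-degree $d$, Algorithm 1 can be implemented with $O(n^3)$ arithmetic operations. It returns an ordering $\sigma$ with*
$$r(\mathrm{Ex}(\sigma))=r^*,\qquad \mathrm{width}(\sigma)\le\mathrm{width}(\pi)+d+1.$$

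The algorithm is efficient because the intersection graph of the eligible regions is chordal (Appendix A.2). One can therefore choose $\pi$ for circuit size alone and optimize the guarantee afterwards.

### 4.5 Absolute Error

The networks in Theorem 2 make the event rare. The same graph parameter also controls the absolute error.

Fix $\epsilon\in(0,1]$ and a set $I$ of free variables. Consider networks that are precise outside $I$, and in which each credal set has a centre $\bar\theta$ with $|\theta_v-\bar\theta_v|\le\epsilon\bar\theta_v$ for all its members $\theta$ and all $v$. Let $k=\min_\sigma|\mathrm{Ex}(\sigma)\cap I|$.

**Theorem 4.** *An ordering attaining $k$ satisfies $U_\sigma-\mathrm{MAR}_{\max}\le\epsilon\sqrt{k/2}$ on all such networks. Conversely, there is an absolute constant $c>0$ such that, for every $G$, $I$ and $\epsilon$ with $|\mathbf E|=1$, some such network satisfies*
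$$U_\cap-\mathrm{MAR}_{\max}\ge c\min\{1,\epsilon\sqrt k\}.$$

## 5 Worked Examples

**Forests.** If every variable has at most one parent, there are no rivals. Every ordering is exact.

**Polytrees with one event variable.** After pruning, every free variable has exactly one child. The region $K_i$ consists of all free variables except the proper ancestors of $i$. A set of variables can therefore be left unexposed exactly when it lies on one directed path. Hence $r^*$ is the product of the radii of all free variables, divided by the largest such product along a directed path.

**A controlled process.** Consider $S_1\to\dots\to S_m\to T$ with event variable $T$. Each $S_t$ has radius $r$ and one additional parent $A_t$, a precise root. The ordering $A_1,S_1,A_2,S_2,\dots$ is exact, while placing all the $A_t$ first gives gap $r^{m-1}$.

Uniform sampling of orderings does poorly here. A uniform ordering is generated by inserting $A_s$ into one of $2s-1$ positions and appending $S_s$, for $s=1,\dots,m$. So $S_t$ is unexposed with probability
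$$\prod_{s>t}\frac{2(s-t)-1}{2s-1}=\frac{(2t-1)!!\,(2m-2t-1)!!}{(2m-1)!!}.$$
This is $1/(2m-1)$ for $t=1$ and $t=m-1$, and $O(m^{-2})$ in between. A random ordering thus has the worst possible gap, $r^{m-1}$, with probability $1-O(1/m)$.

## 6 Conclusions

We have determined the worst-case ratio of the circuit relaxation for every DAG and ordering. The best ratio is the weight of a minimum feedback vertex set, and after pruning it is achieved by an ordering that is cheap to find and has nearly the width of any given one. Searching over orderings, or enforcing them jointly, can help on individual networks but cannot improve this guarantee. The same number measures how far epistemic irrelevance can depart from strong independence.

Our extremal networks use large domains, so smaller ratios may hold when the domain sizes are fixed. That case remains open, as do conditional queries and the sharp absolute error for several event variables. We have not evaluated Algorithm 1 experimentally.

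## A Proofs

### A.1 Proof of Theorem 2

The upper bounds follow from Theorem 1, Lemma 2 and (2). For the lower bounds we build a network with parameters $\beta\in(0,1)$ and $N\in\mathbb N$.

**The network.** A *batch* is a pair $(i,Z)$, where $i$ is free and $Z$ is either a simple cycle of $D$ through $i$ or the symbol $*$. Each batch consists of $N$ *layers*. A layer $\ell$ of batch $(i,Z)$ has *owner* $i$ and region $K_\ell=K_i$. The value of a free variable is the tuple of all signs that it stores under the following two rules. The choices in these rules are the same for all layers with the same owner.

1. Each $v\in K_\ell$ stores a sign $y_v^\ell\in\{\pm1\}$. A source of $K_\ell$ draws a *fresh* uniform sign. Any other member copies the sign of a fixed parent in $K_\ell$.
2. For each edge $uv$ of $M[K_\ell]$, fix a non-barren $w$ with $u,v\in\mathrm{fa}(w)$. Fix a directed path from $w$ to $\mathbf E$ that stops at its first event variable, which may be $w$ itself. The free variables on this path store the product $y_u^\ell y_v^\ell$: the first computes it and the others copy it. The final vertex is *responsible* for $(\ell,uv)$.

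Each event variable is binary and precise. It equals $1$ with probability $\prod(1+\beta y_u^\ell y_v^\ell)/2$, where the product is over the pairs for which it is responsible. This probability is a function of its free parents. The event $e$ sets all event variables to $1$. Barren variables are constant.

Let $\xi_j$ be the vector of fresh signs of a free variable $j$. Given its parents, the value of $j$ is an injective function of $\xi_j$. Let $\bar\theta$ be its law when $\xi_j$ is uniform, and take the interval credal set
$$\{\theta:\ \bar\theta_v/r_j\le\theta_v\le r_j\bar\theta_v\text{ for all }v\}.$$
Its members correspond to the densities of $\xi_j$, relative to the uniform law, with values in $[1/r_j,r_j]$.

Let $\mu$ be the uniform law of $\xi=(\xi_j)_j$, and define
$$W(\xi)=\prod_\ell\ \prod_{uv\in M[K_\ell]}\frac{1+\beta y_u^\ell y_v^\ell}{2},\qquad p_0=\mathbb E_\mu W>0,\qquad \nu=\frac{W\mu}{p_0}.$$
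Under $\nu$ the layers are independent. The law of a layer depends only on its owner and $\beta$, and has three properties.

**(a)** It is invariant under flipping all fresh signs of the layer.

**(b)** The conditional mean of a fresh sign, given the others, is at most $\delta=\tanh(n^2\operatorname{artanh}\beta)$ in absolute value. Indeed, flipping the sign changes at most $n^2$ factors of $W$, each by a ratio of at most $(1+\beta)/(1-\beta)$.

**(c)** Distinct sources $s,s'$ satisfy $\mathbb E_\nu[y_sy_{s'}]>0$. To see this, expand $y_sy_{s'}\prod_{uv}(1+\beta y_uy_v)$. Each term is a positive multiple of a monomial in fresh signs, so it has nonnegative $\mu$-mean. The term given by the edges of an $s$–$s'$ path in $M[K_\ell]$ is a positive constant.

**Lemma 4.** *For every $N$, we have $p_0\le\mathrm{MAR}_{\max}\le(1+n\delta\,r(\mathbf V))\,p_0$.*

*Proof.* The centres give $p_0$. Any Bayesian network in the family satisfies
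$$p_\Theta(e)=p_0\,\mathbb E_\nu\prod_j\rho_j,$$
where $\rho_j=\rho_j(\xi_j;x_{\mathrm{pa}(j)})$ is the density it chooses at the free variable $j$, with event parents set to $1$.

Fix $j$, and let $\Lambda$ be the set of layers in which $j$ is a source. Thus $\xi_j=(y_j^\ell)_{\ell\in\Lambda}$. For $\ell\in\Lambda$, let $z^\ell$ be the vector of the other fresh signs of that layer. Let $\mathcal F$ be generated by the layers outside $\Lambda$ and the unordered pairs $\{z^\ell,-z^\ell\}$ for $\ell\in\Lambda$.

For $\ell\in\Lambda$, no parent of $j$ lies in $K_\ell$. From this layer, a parent therefore stores only products of two signs, each drawn at a proper ancestor of $j$. These are even functions of $z^\ell$. Hence the free parents of $j$ are $\mathcal F$-measurable. Given $\mathcal F$, the density $\rho_j$ is a fixed function $\rho$ of $\xi_j$, with uniform mean $1$.

Let $\omega_\ell$ be the first entry of $z^\ell$. By (a) and the independence of layers, the $\omega_\ell$ are independent uniform signs given $\mathcal F$. Together with $\mathcal F$ they determine $\xi_{-j}$, the fresh signs of all variables other than $j$.

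Given $\xi_{-j}$, the signs $y_j^\ell$ are independent with means $c_\ell\omega_\ell$. Here $c_\ell$ is $\mathcal F$-measurable by (a), and $|c_\ell|\le\delta$ by (b). If $z^\ell$ is empty, we take $c_\ell=0$ and let $\omega_\ell$ be an independent dummy sign. In terms of the Fourier coefficients of $\rho$,
$$\mathbb E_\nu[\rho_j\mid\xi_{-j}]-1=\sum_{\emptyset\ne A\subseteq\Lambda}\hat\rho(A)\prod_{\ell\in A}c_\ell\omega_\ell.$$
By Parseval's identity, the second moment of this expression given $\mathcal F$ is at most $\delta^2r_j^2$.

Number the free variables topologically. The product $\prod_{i<j}\rho_i$ does not depend on $\xi_j$ and is at most $\prod_{i<j}r_i$. Therefore
$$\Big|\mathbb E_\nu\Big[(\rho_j-1)\prod_{i<j}\rho_i\Big]\Big|\le\delta\,r(\mathbf V).$$
The expectations on the left sum over $j$ to $\mathbb E_\nu\prod_j\rho_j-1$, which proves the lemma. ∎

**Lemma 5.** *Fix $\beta$ and let $N\to\infty$. Then $\liminf U_\sigma/p_0\ge r(\mathrm{Ex}(\sigma))$ for every $\sigma$, and $\liminf U_\cap/p_0\ge r^*$.*

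*Proof.* For a density $\phi$ relative to $\mu$, define $p_\phi$ as follows. Draw $\xi$ from $\phi\mu$, compute the free variables, and then draw the event variables independently from their tables. Then $p_\phi(e)=p_0\,\mathbb E_\nu\phi$.

Let $B$ be a set closed under taking parents, with $\mathrm{pa}(j)\subseteq B$ and $j\notin B$. If $j$ is not free, it has the required conditional law given $x_B$. If $j$ is free, the law of $\xi_j$ given $x_B$ equals its law given $\xi_B$, since the event variables in $B$ depend on $\xi$ only through $\xi_B$.

So it suffices to check that the density of $\xi_j$ given $\xi_B$ lies in $[1/r_j,r_j]$. For membership in $\mathcal P_\sigma$, we take $B$ to be the predecessors of $j$. For membership in $\mathcal P_\cap$, Lemma 1 lets us take $B=\mathrm{nd}(j)$.

*One ordering.* For each exposed $i$, choose a rival $s$ that precedes it. Let $\chi_i$ indicate that the average of $y_i^\ell y_s^\ell$ over batch $(i,*)$ is at least half its $\nu$-mean. Put
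$$\phi=\prod_{i\in\mathrm{Ex}(\sigma)}\frac{r_i^{\chi_i}}{\mathbb E_\mu r_i^{\chi_i}}.$$
Under $\mu$, the indicator $\chi_i$ is independent of $\xi_s$. Each factor is therefore a conditional density of $\xi_i$ given its predecessors, with values in $[1/r_i,r_i]$. So $p_\phi\in\mathcal P_\sigma$.

By (c) and the law of large numbers, $\chi_i\to0$ in probability under $\mu$, and $\chi_i\to1$ under $\nu$. Thus $\mathbb E_\nu\phi\to r(\mathrm{Ex}(\sigma))$.

*All orderings.* Consider a simple cycle $Z=(i_1,\dots,i_h)$ of $D$, with indices modulo $h$. Choose a rival $s_t$ of $i_t$ with $s_t\preceq i_{t+1}$. For each $m\le N$, let $\ell_t$ be the $m$-th layer of batch $(i_t,Z)$, and replace the coordinate
$$y^{\ell_{t+1}}_{i_{t+1}}\quad\text{of }\xi_{i_{t+1}}\qquad\text{by}\qquad y^{\ell_{t+1}}_{i_{t+1}}\,y^{\ell_t}_{s_t}.$$
Doing this for all $Z$, $t$ and $m$ gives new blocks $\zeta=(\zeta_j)_j$.

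Only owners' signs are replaced. Each is multiplied by a rival's sign, which is never replaced and is drawn at the same variable or an ancestor. Hence $\xi\mapsto\zeta$ is a bijection, and it restricts to a bijection $\xi_B\mapsto\zeta_B$ for every $B$ closed under taking parents. In particular, $\zeta$ is uniform under $\mu$.

The product of the $h$ new coordinates belonging to $(Z,m)$ is
$$\Pi_{Z,m}=\prod_{t=1}^h y^{\ell_t}_{i_t}y^{\ell_t}_{s_t}.$$
As a function of $\zeta$, it depends only on the blocks $\zeta_i$ with $i\in Z$. Its $\mu$-mean is $0$. By (c) and the independence of layers, its $\nu$-mean is a constant $c_Z>0$. Under either law, these products are independent over $m$.

Call $Z$ *active* if $N^{-1}\sum_m\Pi_{Z,m}\ge c_Z/2$, and set
$$\tau(\zeta)=\min\{r(A):A\text{ meets every active cycle}\},\qquad\phi=\tau/\mathbb E_\mu\tau.$$
Changing $\zeta_j$ affects only cycles through $j$, and all of these are met by adding $j$ to $A$. So $\tau$ changes by a factor of at most $r_j$.

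Under $\phi\mu$, the density of $\zeta_j$ given all other blocks therefore lies in $[1/r_j,r_j]$. By averaging, so does its density given $\zeta_{\mathrm{nd}(j)}$. Conditioning on $\zeta_{\mathrm{nd}(j)}$ is the same as conditioning on $\xi_{\mathrm{nd}(j)}$, and then $\xi_j\mapsto\zeta_j$ is a bijection. Hence $p_\phi\in\mathcal P_\cap$.

With probability tending to $1$, no cycle is active under $\mu$ and every cycle is active under $\nu$. Since $1\le\tau\le r^*$, we get $\mathbb E_\nu\phi\to r^*$. ∎

Choosing $\beta$ small in Lemma 4, and then $N$ large in Lemma 5, proves Theorem 2. ∎

### A.2 Proof of Theorem 3

**Lemma 6.** *Let $i$ and $j$ be eligible variables of a pruned network.*

1. *$K_i$ contains every free child of each of its members.*
2. *If $K_j\not\subseteq K_i$, and $K_j$ meets $K_i$ or is adjacent to it in $M$, then $i\in K_j$.*

*Proof.* Every neighbour of $K_i$ outside $K_i$ is a parent of $i$. If such a parent were a child of some $a\in K_i$, then $a$ would be a proper ancestor of $i$, contradicting eligibility. This proves part 1.

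In part 2, the connected set $K_j$ contains a neighbour of $K_i$ outside $K_i$. So it contains a parent of $i$, and then contains $i$ by part 1. ∎

In particular, disjoint eligible regions are not adjacent.

Call a set of eligible variables *nested* if any two of its members $i,j$ have disjoint regions, or satisfy $K_j\subseteq K_i\setminus\{i\}$, or satisfy $K_i\subseteq K_j\setminus\{j\}$.

**Optimality.** The unexposed free variables of any ordering form a nested set. They are eligible, and if $i$ precedes $j$ then $i\notin K_j$, so Lemma 6(2) applies.

The maximal regions of a nested set are disjoint. By induction on region size, $\mathrm{best}(C)$ is therefore the largest weight $\sum\ln r_j$ of a nested set with all regions in $C$. So $J$ is a nested set of maximum weight.

LIST outputs each $K_j$ with $j\in J$ as a contiguous block beginning with $j$. Call the variables output in the first stage of LIST$(C)$ the *plain* variables of that call.

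To see that $\sigma$ is topological, consider an arc $a\to b$ between free variables. If $a\in J$, then $b\in K_a\setminus\{a\}$, so $b$ comes later. Otherwise $a$ is plain in some call LIST$(C)$. Then $b\in C$, by Lemma 6(1) and because no region contains a parent of its own variable. So $b$ is either plain and later in $\pi$, or belongs to a later block.

Thus $\sigma$ is an ordering that leaves all of $J$ unexposed. It minimizes $r(\mathrm{Ex}(\sigma))$, and the minimum is $r^*$ by Lemma 2.

**Running time.** Suppose that two eligible regions meet and $|K_j|\ge|K_i|$. Then $i\in K_j$, either because the regions are equal or by Lemma 6(2). All such $K_j$ therefore meet each other. Sorting by size thus gives a perfect elimination ordering of the intersection graph, which is consequently chordal.

Each evaluation of $\mathrm{best}$ is a maximum-weight independent set problem in an induced subgraph of this graph. On a chordal graph, this problem takes time linear in the size of the graph [Frank, 1976], here $O(n^2)$. There are at most $n+1$ evaluations. Computing $M$, the regions, and their intersections and inclusions also takes $O(n^3)$ time.

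**Width.** A variable $j\in J$ is first in $K_j$, and any path leaving $K_j$ meets $\mathrm{pa}(j)$. Its context is therefore $\mathrm{pa}(j)$.

Now let $v$ be plain in LIST$(C)$, where $C=K_i\setminus\{i\}$. For the outermost call, read $\mathrm{fa}(i)$ as empty. Take $u\in\mathrm{ctx}_\sigma(v)\setminus\mathrm{fa}(i)$ and a path witnessing this. The path avoids $\mathrm{fa}(i)$, whose members precede $v$, so it stays in $C$. Since $u$ precedes $v$, it is plain and precedes $v$ in $\pi$.

The maximal selected regions inside $C$ are pairwise non-adjacent. Each maximal stretch of non-plain vertices on the path therefore lies in one $K_j$ and is flanked by two parents of $j$. These parents are adjacent in $M$, so the stretch can be removed. All remaining inner vertices are plain and follow $v$ in $\sigma$, hence also in $\pi$. Thus
$$\mathrm{ctx}_\sigma(v)\subseteq\mathrm{ctx}_\pi(v)\cup\mathrm{fa}(i),$$
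which proves the width bound. ∎

### A.3 Proof of Theorem 4

**Upper bound.** Take $p$ and $q$ from the proof of Theorem 1. Their conditionals differ at no more than $k$ variables. At each of these,
$$\mathrm{KL}(\theta\|\bar\theta)\le\sum_{v:\bar\theta_v>0}\frac{(\theta_v-\bar\theta_v)^2}{\bar\theta_v}\le\epsilon^2.$$
The chain rule and Pinsker's inequality give $U_\sigma-L_\sigma\le p(e)-q(e)\le\epsilon\sqrt{k/2}$. The claim follows because $L_\sigma\le\mathrm{MAR}_{\max}$.

**Choosing pairs.** Let $\mathbf E=\{T\}$ and assume $k\ge1$. Barren variables can be made constant, so we may assume that the network is pruned. Fix a topological numbering.

Among the eligible members of $I$, choose a maximal family of disjoint pairs $(a,b)$ with $a<b$ and $a\not\preceq b$. The unpaired eligible members form a chain under $\preceq$. This chain is nested by Lemma 6, so LIST gives an ordering that leaves it unexposed.

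For each ineligible $b\in I$ we form one more pair. The connected graph $M[K_b]$ has an edge $av$ such that $a$ is a proper ancestor of $b$ and $v$ is not. Let $a,v\in\mathrm{fa}(w)$. Then $w\ne b$, because $a\notin\mathrm{fa}(b)$. Also $w$ is not a proper ancestor of $b$, because $v\preceq w$. In particular $w\ne a$. So the arc $a\to w$ extends to a directed path from $a$ to $T$ that avoids $\mathrm{fa}(b)$. We add the pair $(a,b)$.

This gives $m\ge k/2$ pairs $(a_t,b_t)$ with distinct $b_t$. For pairs of either kind, $a_t<b_t$, and some directed path from $a_t$ to $T$ avoids $\mathrm{fa}(b_t)$.

**The network.** For each $t$, let $a_t$ draw a fresh uniform vector $z_t\in\mathbb F_2^N$, which is copied to $T$ along that path. Let $b_t$ draw a fresh uniform $z'_t\in\mathbb F_2^N$ and a fresh sign $o_t$, which are copied to $T$ along any path. Use the interval credal sets of Appendix A.1, with radius $1+\epsilon$ on $I$ and $1$ elsewhere. Define
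$$g_t=o_t(-1)^{\langle z_t,z'_t\rangle}.$$
Under the uniform law $\mu$ of the fresh bits, the $g_t$ are independent uniform signs.

Let $\gamma=\epsilon/3$. We use the standard fact that $m$ independent signs of mean $\gamma$ have total variation distance $\Delta=\Omega(\min\{1,\gamma\sqrt m\})$ from uniform signs. Let $A\subseteq\{\pm1\}^m$ be a set whose probability under the biased law exceeds its uniform probability by $\Delta$. Set $T=1$ exactly when $g\in A$, and let $e$ be the event $T=1$.

**The relaxed value.** Take $\phi=\prod_t(1+\gamma g_t)$. For each pair of the second kind, replace the coordinate $o_t$ by $g_t$. Since $a_t$ is an ancestor of $b_t$, this change of coordinates is a bijection on every set closed under taking parents.

In the new coordinates, the block of a variable in $I$ affects at most one $g_t$, and other blocks affect none. Since $(1+\gamma)/(1-\gamma)\le1+\epsilon$, the argument of Lemma 5 shows that $p_\phi\in\mathcal P_\cap$. Hence
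$$U_\cap\ge\mu(g\in A)+\Delta.$$

**The true value.** Fix a Bayesian network in the family, with densities $\rho_j$, and a nonempty set $Q\subseteq\{1,\dots,m\}$. Choose $t\in Q$ with the last $b_t$. Integrating out the later variables gives
$$\mathbb E_\Theta\prod_{s\in Q}g_s=\mathbb E_\mu\Big[\prod_{j\le b_t}\rho_j\prod_{s\in Q}g_s\Big].$$
Fix all fresh bits except $z_t$ and $z'_t$. Then $\prod_{j<b_t}\rho_j$ depends only on $z_t$. The factor $\rho_{b_t}$ depends only on $z'_t$, since no parent of $b_t$ stores $z_t$. The other $g_s$ are constant.

Lindsey's lemma [Chor and Goldreich, 1988] states that, for independent uniform $z,z'\in\mathbb F_2^N$,
$$\big|\mathbb E\,f(z)h(z')(-1)^{\langle z,z'\rangle}\big|\le2^{-N/2}\|f\|_\infty\|h\|_\infty.$$
Every nontrivial Fourier coefficient of the law of $g$ is therefore at most $2^{n-N/2}$ in absolute value, uniformly in $\Theta$. So $\mathrm{MAR}_{\max}\to\mu(g\in A)$ as $N\to\infty$. For large $N$,
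$$U_\cap-\mathrm{MAR}_{\max}\ge\Delta/2=\Omega\big(\min\{1,\epsilon\sqrt k\}\big).\qquad∎$$
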